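# Intersection Counts Determine Every Rectifiable Set, and an Application to Learning Curves

Claude

*Autonomous unpublished manuscript*

***Abstract*— A rectifiable subset of $R^d$ of finite $k$-dimensional measure meets almost every flat of dimension $d-k$ in finitely many points. We prove that the numbers of these points determine the set up to a null set, for all $1\le k<d$. No closedness, connectedness, or curvature assumption is needed. The determination is stable, with the optimal exponent $1/2$ up to a logarithmic factor. In particular, two plane curves of length at most $L$ whose intersection counts differ by $\eta$ on average are within Hausdorff distance of order $\sqrt{L\eta}\,\log^2(4L/\eta)$, unless both have diameter at most of this order. As an application, every plane curve of finite length can be learned in the Hausdorff metric by counting its intersections with random lines.**

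***Index Terms*— Crofton transform, generalized samples, learning, rectifiable sets, stability, stochastic geometry.**

## I. Introduction

Crofton's formula says that the length of a curve, or the area of a surface, is proportional to its average number of intersections with a line. Steinhaus [12] used the average difference of these numbers as a distance between plane curves. He also asked whether two arcs that meet every line equally often must coincide (see [2]). The difficulty is that a count does not say where on the line the intersections occur.

Kulkarni, Mitter, Tsitsiklis, and Zeitouni [5] met this question in their work on probably approximately correct (PAC) learning from generalized samples. They showed that curves of bounded length and turn (total absolute curvature) can be learned from random intersection counts, with the error measured in Steinhaus's distance $d_P$. They noted that $d_P$ was not known to separate rectifiable curves. They could relate it to the Hausdorff metric only qualitatively and under the bound on turn. They also raised the problem in higher dimensions.

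For plane curves, uniqueness was proved by Fast [2] and by Richardson [8]. Fast treats a class of plane Borel sets, but his inversion returns the closure of the set, not the set modulo length zero. Richardson [9] studied reconstruction under a hypothesis of finite total curvature. Schapira's inversion formula [10] works in any dimension, but it requires subanalytic sets and data on every flat, including the exceptional ones that random sampling never sees. Stability results for projections of measures, such as [13], do not apply, because a count weights each point by a factor that depends on the unknown tangent. We know of no earlier uniqueness theorem for general rectifiable sets, even in the plane, and of no stability estimate without a curvature bound.

Here, we prove both in every dimension and codimension. Suppose that two rectifiable sets have total measure $M$ and that their counts on flats differ by $\eta$ in $L^1$. Our main result (Theorem 4) is that their counts on *half-flats* agree, outside a family of half-flats whose measure near any unit ball is at most
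$$C\sqrt{M\eta}\,\log^2(2M/\eta).$$
The constant is absolute, and the exponent of $\eta$ cannot be improved. Counts on half-flats locate the intersection points, so uniqueness follows (Theorem 5). We deduce estimates in the Hausdorff metric and for length measures, and from these we obtain learning results with no bound on turn.

Uniqueness is false if real multiplicities are allowed, so the proof has to use the fact that counts are integers. We write the count on a half-line as a singular integral of the data plus a remainder. The remainder is unknown, but it varies continuously as the half-line rotates. Since the data determine it modulo 1, they determine it up to a constant, and a symmetry fixes the constant.

The decomposition is a form of the classical Poincaré–Bertrand formula [6] and is akin to the commutator formula of Pestov and Uhlmann [7]. Recovering a continuous function from its values modulo 1 is the idea of phase unwrapping [4]; see also [1] on the rigidity of integer-valued functions. What is new is their combination, together with estimates that depend only on the measure of the set.

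## II. Intersection Counts as Generalized Samples

Fix $1\le k<d$, and let $\mathcal H^k$ denote Hausdorff measure. A set is *$k$-rectifiable* if countably many Lipschitz images of $R^k$ cover it up to an $\mathcal H^k$-null set. It is convenient to treat the difference of two sets as a single object.

**Definition 1:** *Weighted Set:* A weighted set is a $k$-rectifiable Borel set $E\subset R^d$ with an integer-valued Borel weight $w$ of finite *mass*
$$M=\int_E|w|\,d\mathcal H^k .$$
We write $\mu=w\,\mathcal H^k|_E$. The *count* of $E$ on a set $S$ is $n(S,E)=\sum_{z\in E\cap S}w(z)$.

An ordinary set has weight 1. A curve of finite length, parameterized by arc length, is weighted by the number of visits to each point, so its mass is its length. The difference $E_1-E_2$ is formed by subtracting weights.

For $U\in O(d)$, $p\in R^k$, and $q\in R$, define the flat and the half-flat
$$F(U,p)=\{x:(Ux)_i=p_i\text{ for }i\le k\},\qquad F^+(U,p,q)=\{x\in F(U,p):(Ux)_{k+1}>q\}.$$
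The *edge* of the half-flat is the part of $F(U,p)$ where $(Ux)_{k+1}=q$. We use the motion-invariant measures $dF=dU\,dp$ and $dU\,dp\,dq$, where $dU$ is Haar probability measure. Almost every flat misses a given $\mathcal H^k$-null set, so such sets can be ignored.

**Definition 2:** *Global and Local Discrepancy:* For a weighted set $E$, let
$$\eta(E)=\int|n(F,E)|\,dF .$$
For a ball $B$, let $\Delta(E,B)$ be the measure of the set of half-flats $F^+$ whose edge meets $B$ and for which $n(F^+,E)\ne0$.

In the language of [5], flats and half-flats are two families of generalized samples, and the learner sees only the first. Let $P$ be the uniform distribution on lines meeting the unit square. These lines have $dF$-measure $4/\pi$, so for curves in the square the error criterion of [5] is
$$d_P(c_1,c_2)=\int|n(F,c_1)-n(F,c_2)|\,dP(F)=\frac\pi4\,\eta(c_1-c_2).$$

Below, $C$ denotes an absolute constant that may change from line to line. Subscripts indicate dependence on parameters.

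## III. Some Results from Integral Geometry and Harmonic Analysis

We rely on two classical results. The first collects the coarea, area, and Crofton formulas and the Besicovitch–Federer theorem [3, 3.2.20, 3.2.22, 3.2.26, 3.3.13].

**Theorem 1:** Let $E\subset R^d$ be a $k$-rectifiable Borel set, and let $\varphi\ge0$ be a Borel function.

a) If $f:R^d\to R^j$ is an orthogonal projection and $j\le k$, then $E\cap f^{-1}(p)$ is $(k-j)$-rectifiable for almost every $p$, and
$$\int\!\!\int_{E\cap f^{-1}(p)}\varphi\,d\mathcal H^{k-j}\,dp=\int_E\varphi\,J_Ef\,d\mathcal H^k,$$
where the tangential Jacobian $J_Ef$ is at most 1.

b) If $f$ is 1-Lipschitz, then $f(E)$ is $k$-rectifiable and $\int\sum_{z\in E\cap f^{-1}(y)}\varphi(z)\,d\mathcal H^k(y)\le\int_E\varphi\,d\mathcal H^k$.

c) $\int\sum_{z\in E\cap F}\varphi(z)\,dF=\gamma_{d,k}\int_E\varphi\,d\mathcal H^k$, where $0<\gamma_{d,k}\le1$ and $\gamma_{2,1}=2/\pi$.

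d) Every Borel set of finite $\mathcal H^k$ measure is the disjoint union of a rectifiable Borel set and a *purely unrectifiable* one, that is, one meeting every $k$-rectifiable set in a null set. Almost every flat misses the second part.

In particular, almost every count is a finite sum, and $\eta(E)\le M$.

**Theorem 2:** *Calderón and Zygmund:* Let $\Psi\in C_c^\infty(R)$, $t\in R$, and $h>0$. Let $T$ be the Fourier multiplier on $R^2$ with symbol $\Psi((t-\omega/\xi)/h)$. If $f\in L^1(R^2)$ and the distribution $Tf$ is a locally integrable function, then
$$|\{|Tf|>\kappa\}|\le C_\Psi\|f\|_1/\kappa\qquad(\kappa>0).$$

The symbol $\Psi(\omega/\xi)$ is homogeneous of degree zero and smooth off the origin. For this symbol and $f\in L^1\cap L^2$, the statement is the usual weak-type inequality [11, Chs. II and III]. A linear change of variables introduces $t$ and $h$ without changing the constant. Mollification and Fatou's lemma give the stated form.

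## IV. Recovering a Set by Counting Intersections

In the first two subsections, $E$ is a weighted set in the plane, $k=1$, and $\eta=\eta(E)$. The general case will be reduced to this one.

### A. An Identity for Counts on Half-Lines

Let $e_\theta=(\cos\theta,\sin\theta)$, and let $\ell$ be the line through $x$ with direction $e_\theta$. Define
$$G(x,\theta)=\sum_{z\in E\cap\ell}w(z)\,\operatorname{sgn}\big((x-z)\cdot e_\theta\big).$$
This function is integer valued, and
$$G(x,\theta+\pi)=-G(x,\theta).\tag{1}$$
For $x\notin E$, the count on the half-line from $x$ in direction $e_\theta$ is $(n(\ell,E)-G(x,\theta))/2$.

Write $x=(t,y)$. For $|\theta|<\pi/2$, the line $\ell$ has slope $m=\tan\theta$ and intercept $b=y-mt$, and we denote its count by $n(b,m)$. We use both the coordinates $(t,b,m)$ and $(x,m)$; the change between them preserves volume. Convolution in $t$ is always taken with $(b,m)$ fixed, and $\partial_m$ is always taken with $x$ fixed. Let
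$$Q=\{|t|\le1,\ |b|\le2,\ |m|\le1\},\qquad Q'=\{|t|,|y|,|m|\le1\}\subset Q.$$

Fix $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. On bounded ranges of slopes, $db\,dm$ is comparable to $dF$. Hence $\zeta n=\zeta(m)n(b,m)$ satisfies $\|\zeta n\|_1\le C\eta$.

Let $(\tau_1,\tau_2)$ be the approximate unit tangent of $E$ at $z=(z_1,z_2)$. Define a function $a_z$, and a measure $\nu_z$ on the $(b,m)$ plane, by
$$a_z(m)=\zeta(m)|\tau_2-m\tau_1|,\qquad \int f\,d\nu_z=\int f(z_2-mz_1,m)\,a_z(m)\,dm .$$
Theorem 1a), applied for each slope, gives the following identities between measures:
$$\zeta n=\int\nu_z\,d\mu(z),\qquad \zeta G(t,\cdot,\cdot)=\int\operatorname{sgn}(t-z_1)\,\nu_z\,d\mu(z).\tag{2}$$

Let $g=g_z$ be the Hilbert transform of $a_z$, so that $\hat g(\omega)=-i\operatorname{sgn}(\omega)\hat a_z(\omega)$. Write $g[m,u]=(g(u)-g(m))/(u-m)$. Put $\sigma=\tau_2/\tau_1$ if $|\tau_2|<3|\tau_1|$, and $\sigma=0$ otherwise. Finally, let
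$$\lambda(m)=1+\log^+\frac1{|m-\sigma|}.$$

**Lemma 1:** Uniformly in $z$, we have $\|g'\|_1\le C$ and
$$|g[m,u]|\le\frac{C\min\{\lambda(m),\lambda(u)\}}{1+|u-m|},\qquad \Big|\frac{\partial}{\partial m}g[m,u]\Big|\le\frac{C\lambda(m)}{\max\{|m-\sigma|,|u-\sigma|\}} .$$

*Proof:* Since $a_z$ is Lipschitz with compact support, $g$ is locally absolutely continuous. The distribution $a_z''$ is the sum of a bounded multiple of the point mass at $\sigma$ and a bounded function that is supported in $[-2,2]$ and uniformly Lipschitz on each side of $\sigma$. Taking Hilbert transforms gives $|g''(m)|\le C/|m-\sigma|$. For $|m|\ge4$, the integral formula for $g$ gives $|g^{(j)}(m)|\le C|m|^{-1-j}$ for $j\le 2$. Integrating inward from $\pm4$, we obtain $|g'|\le C\lambda$, $\|g'\|_1\le C$, and $|g|\le C$.

The average of $\lambda$ over an interval with endpoint $m$ is at most $C\lambda(m)$. If the interval is shorter than $|m-\sigma|/2$, this holds pointwise. Otherwise it holds because the average over any interval of length $l$ is at most $C(1+\log^+(1/l))$. Together with $|g|\le C$ and symmetry in $m$ and $u$, this proves the first estimate.

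Let $A=\max\{|m-\sigma|,|u-\sigma|\}$. If $|u-m|\ge A/2$, the second estimate follows because the derivative equals $(g[m,u]-g'(m))/(u-m)$. Otherwise every point between $m$ and $u$ is at distance at least $A/2$ from $\sigma$, and the bound on $g''$ applies. □

We now define the remainder. Given $z$, put
$$t'=t-z_1,\qquad v=b+mz_1-z_2,\qquad y'=y-z_2-\sigma t' .$$
The slope of the line from $z$ to $x$ is
$$u=\frac{y-z_2}{t-z_1}=m+\frac v{t'}=\sigma+\frac{y'}{t'} .$$
Let
$$K_z=\frac{g(m+v/t')-g(m)}{\pi v}=\frac{g[m,u]}{\pi t'},\qquad R=\int K_z\,d\mu(z).$$
Fix an even smooth probability density $\rho$ supported in $[-1,1]$, and let $\rho_h(t)=\rho(t/h)/h$.

**Lemma 2:** The function $R$ is locally integrable and has the following properties.

a) For $0<h\le1$,
$$\|R-R*\rho_h\|_{L^1(Q)}+\|R*\rho_{1/h}\|_{L^1(Q)}\le CMh^{1/2}.$$
The same estimate holds for $G$.

b) For almost every $x\in[-1,1]^2$, the function $R(x,\cdot)$ is absolutely continuous on $[-1,1]$. For $1\le p<2$,
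$$\|R\|_{L^p(Q')}+\|\partial_mR\|_{L^p(Q')}\le C_pM .$$

c) Let $\Omega_s(x)$ be the supremum of $|R(x,m)-R(x,m')|$ over $m,m'\in[-1,1]$ with $|m-m'|\le s$. For $0<s\le1/10$,
$$\int_{[-1,1]^2}\Omega_s(x)\,dx\le CMs\log^2(1/s).$$

*Proof:* It suffices to estimate $K_z$ uniformly in $z$ and then integrate against $|\mu|$. Lemma 1 gives
$$|K_z|\le\frac{C\lambda(m)}{|t'|+|v|}\le C\lambda(m)|t'v|^{-1/2}.\tag{3}$$
This proves local integrability. It also gives $|K_z*\rho_{1/h}|\le Ch^{1/2}\lambda(m)|v|^{-1/2}$, whose integral over $Q$ is at most $Ch^{1/2}$.

By (3), the region $|v|\le h$ contributes at most $Ch^{1/2}$ to $\|K_z-K_z*\rho_h\|_{L^1(Q)}$. For fixed $m$ and $v\neq0$, the total variation of $K_z$ in $t$ is $\|g'\|_1/(\pi|v|)$, since $g$ vanishes at infinity. The region $|v|>h$ therefore contributes at most $Ch\log(2/h)\le Ch^{1/2}$.

For $G$, we use (2). The first term is at most $CMh$, because $\|\operatorname{sgn}-\operatorname{sgn}*\rho_h\|_1\le Ch$. So is the second, because for $|t|\le1$,
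$$|\operatorname{sgn}*\rho_{1/h}(t-z_1)|\le Ch(1+|z_1|),\qquad \nu_z(\{|b|\le2\})\le\frac C{1+|z_1|}.$$
This proves a).

Now fix $x$, so that $u$ is fixed, and let $|m|\le1$. Since $|m-\sigma|\le4$, Lemma 1 gives $|g[m,u]|\le C\lambda(u)/(1+|u-\sigma|)\le C|u-\sigma|^{-1/2}$. With the derivative bound in the same lemma, we get
$$|K_z|\le C|t'y'|^{-1/2},\qquad |\partial_mK_z|\le\frac{C\lambda(m)}{\max\{|y'|,\ |t'||m-\sigma|\}} .\tag{4}$$
The last expression is at most $C\lambda(m)|t'y'(m-\sigma)|^{-1/2}$. Both functions are thus bounded in $L^p(Q')$ for $p<2$. Part b) follows from Minkowski's inequality and Fubini's theorem.

For c), the first bound in (4) shows that the points $x$ with $|y'|\le s^2$ contribute at most $Cs$. At the other points, the second bound shows that $K_z$ oscillates by at most $Cs\log(1/s)/|y'|$ on any interval of slopes of length $s$. Integrating over $|y'|>s^2$ gives one more logarithm. □

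Let $A_t$ be the Fourier multiplier on the $(b,m)$ plane with symbol $\operatorname{sgn}(t-\omega/\xi)$, where $(\xi,\omega)$ is dual to $(b,m)$. The next lemma is the central identity. It shows that
$$D=\zeta G-R$$
depends only on the observed counts.

**Lemma 3:** We have $D=A_t(\zeta n)$, in the sense that for every $\chi\in C_c^\infty(R^3)$,
$$\int D\chi\,dt\,db\,dm=\int\zeta n\cdot A_t[\chi(t,\cdot,\cdot)]\,dt\,db\,dm .$$

*Proof:* We claim that for $t\ne z_1$,
$$\operatorname{sgn}(t')\,\nu_z-A_t\nu_z=K_z(t,\cdot,\cdot).\tag{5}$$
Use the coordinates $(v,m)$, whose dual variables are $\xi$ and $\omega'=\omega-\xi z_1$. In these coordinates, $\nu_z=\delta_0(v)a_z(m)$, and the symbol of $A_t$ is $\operatorname{sgn}(t'-\omega'/\xi)$. The Fourier transform of the left side of (5) is therefore
$$2\operatorname{sgn}(t')\,\hat a_z(\omega')\,\mathbf 1\{\xi\text{ lies between }0\text{ and }\omega'/t'\}.$$
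This is in $L^2$, because $a_z$ is Lipschitz with compact support. Inverting the transform in $\xi$ gives
$$\operatorname{sgn}(\omega')\,\hat a_z(\omega')\,\frac{e^{i\omega'v/t'}-1}{\pi iv}=\hat g(\omega')\,\frac{e^{i\omega'v/t'}-1}{\pi v}.$$
Inverting in $\omega'$ gives $K_z$, which proves (5).

Now test (5) against $\chi(t,\cdot,\cdot)$. The symbol is even, so $A_t$ can be moved onto $\chi$. Integrate with respect to $dt\,d\mu(z)$ and use (2). Fubini's theorem applies by (3) and because $A_t\chi$ is bounded. □

### B. Recovering a Set in the Plane

The operator $A_t$ is a product of two directional Hilbert transforms, and Theorem 2 does not apply to it directly. Lemma 2a) lets us replace it by a short sum of operators to which the theorem does apply.

**Lemma 4:** For $0<s\le1/10$ and $\kappa>0$,
$$|\{(t,b,m)\in Q:|D|>\kappa\}|\le\frac C\kappa\big(\eta\log^2(1/s)+s^2M\big).$$

*Proof:* Let $J=\lceil4\log_2(1/s)\rceil$ and $D_j=D*\rho_{2^j}$. Then
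$$D=(D-D_{-J})+D_J+\sum_{j=-J}^{J-1}(D_j-D_{j+1}).$$
By Lemma 2a), the first two terms have $L^1(Q)$ norm at most $Cs^2M$. Their sum exceeds $\kappa/2$ in absolute value on a set of measure at most $Cs^2M/\kappa$.

Let $\Psi=\operatorname{sgn}*(\rho_1-\rho_2)$, which is smooth and compactly supported. By Lemma 3, for each $t$, the function $D_j-D_{j+1}$ is obtained from $\zeta n$ by the multiplier $\Psi((t-\omega/\xi)/2^j)$. By Theorem 2, its absolute value exceeds $\kappa/(4J)$ on a subset of $Q$ of measure at most $CJ\eta/\kappa$. Summing over the $2J$ values of $j$ completes the proof. □

Up to this point, the weights could have been real. We now use that they are integers.

**Lemma 5:** For every disk $B$ of radius $r$ and every $0<s\le1/10$,
$$\Delta(E,B)\le Cr\,(\eta/s+sM)\log^2(1/s).\tag{6}$$

*Proof:* Both sides scale as an area, so we may take $B$ to be the unit disk. We use eight coordinate frames, rotated by the multiples of $\pi/4$. Each has its own functions $R$ and $D$. In each frame, the slopes $|m|\le1$ describe an arc of directions of length $\pi/2$, and consecutive arcs overlap in length $\pi/4$. Note that $d\theta\le dm$.

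In a given frame, call $(x,m)\in Q'$ *good* if $|D(x,m)|\le1/4$, and *bad* otherwise. The null set where $D$ is undefined counts as bad. By Lemma 4, the bad points have measure at most
$$\beta=C\big(\eta\log^2(1/s)+s^2M\big).$$
Call $x\in B$ *exceptional* if, in some frame, either its bad slopes have measure at least $s/2$ or $\Omega_s(x)\ge1/2$. By Markov's inequality and Lemma 2c), the exceptional points have measure at most $C\beta/s+CMs\log^2(1/s)$.

Let $x$ be nonexceptional. If $m$ and $m'$ are good in one frame and $|m-m'|\le s$, then
$$|G(x,m)-G(x,m')|\le\tfrac14+\Omega_s(x)+\tfrac14<1,$$
so these two integers are equal. Every subinterval of $[-1,1]$ of length $s/2$ contains a good slope. Hence $G(x,\cdot)$ is constant on the good slopes of each frame. Consecutive frames share good directions, so the eight constants coincide. Opposite frames contain a pair of opposite good directions, so the constant is zero by (1).

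Thus $G(x,\theta)=0$ unless $x$ is exceptional or $(x,\theta)$ is bad in some frame. Also, since counts are integers, the pairs $(x,\theta)\in B\times[0,2\pi)$ whose full line has nonzero count have measure at most $C\eta$. For almost all remaining pairs, the count on the half-line is zero. The measure on half-lines is $dx\,d\theta/2\pi$, and (6) follows. □

The same argument gives an inversion procedure. First compute $D$ from the counts by Lemma 3. For almost every $x$, the function $e^{-2\pi iD}$ agrees for almost all $m\in[-1,1]$ with the continuous function $e^{2\pi iR}$. A continuous choice of its argument recovers $R(x,\cdot)$, and hence $G(x,\cdot)$, up to an integer constant in each frame. The overlaps and (1) fix these constants. The jumps of $G$ along a line then give the positions and weights of its intersections with $E$.

Because only slopes in the support of $\zeta$ are used, we also obtain a result for limited-angle data.

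**Theorem 3:** Let $I$ be an open arc of directions. If a planar weighted set has count zero on almost every line with direction in $I$, then $w=0$ at almost every point whose tangent direction lies in $I$.

*Proof:* Fix a direction in $I$. After an invertible linear map, we may assume that it is horizontal and that $I$ contains all slopes in $[-2,2]$. Then $D=0$ by Lemma 3. For almost every $x$, the integer-valued function $G(x,\cdot)$ thus agrees almost everywhere on $[-1,1]$ with a continuous function. (Lemma 2b) applies in every square, by translation.) So $G(x,m)=G_0(x)$ for almost all $x$ and $|m|\le1$.

For $\varphi\in C_c^\infty(R^2)$, integration by parts along lines now gives
$$\int G_0\,(\partial_t\varphi+m\,\partial_y\varphi)\,dx=-2\int\varphi\,|\tau_2-m\tau_1|\,d\mu\qquad(|m|<1).$$
The left side is affine in $m$. The second derivative of the right side is a measure, whose value on $(-1,1)$ is $-4\int_{\{|\tau_2|<|\tau_1|\}}\varphi|\tau_1|\,d\mu$. This vanishes for every $\varphi$, so $w=0$ almost everywhere on $\{|\tau_2|<|\tau_1|\}$. Countably many of the resulting neighborhoods of directions cover $I$. □

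The other parts of the set need not be determined. For example, two 1-Lipschitz graphs with common endpoints have the same counts on all steep lines.

### C. Recovering a Set of Any Dimension

For $0<\eta\le M$, define
$$\Phi(M,\eta)=\sqrt{M\eta}\,\log^2(2M/\eta),$$
and put $\Phi(M,0)=0$. We can now prove the main result.

**Theorem 4:** Let $1\le k<d$. Let $E$ be a $k$-dimensional weighted set in $R^d$ of mass at most $M$, and suppose that $\eta(E)\le\eta\le M$. Then for every ball $B$ of radius $r$,
$$\Delta(E,B)\le Cr\,\Phi(M,\eta).$$

*Proof:* We first show that (6) holds in general. Center $B$ at the origin. For $U\in O(d)$ and $p'\in R^{k-1}$, take the slice
$$\{z\in E:(Uz)_i=p_i'\text{ for }i<k\},$$
which is all of $E$ if $k=1$. Map it to the plane by $z\mapsto((Uz)_k,(Uz)_{k+1})$, adding the weights of points with the same image. By Theorem 1a) and b), for almost every $p'$ this gives a planar weighted set $E_{U,p'}$, and the integral of its mass over $p'$ is at most $M$.

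Let $V\in O(2)$ act on coordinates $k$ and $k+1$. Within the slicing flat, the preimage of the planar half-line with parameters $(V,p_k,q)$ is $F^+(VU,(p',p_k),q)$. For almost all parameters, the count of $E_{U,p'}$ on the half-line equals the count of $E$ on this half-flat. The same holds for full lines and flats. Now $VU$ is Haar distributed, and $|(p',p_k,q)|\le r$ implies $|(p_k,q)|\le r$. Writing $B'$ for the planar disk of radius $r$ about the origin, we obtain
$$\iint\eta(E_{U,p'})\,dp'\,dU=\eta(E),\qquad \iint\Delta(E_{U,p'},B')\,dp'\,dU\ge\Delta(E,B).$$
The bound in Lemma 5 is linear in the mass and the discrepancy, so integrating it gives (6) for $E$.

If $\eta>0$, take $s=\frac1{10}\sqrt{\eta/M}$. If $\eta=0$, let $s\to0$. □

**Theorem 5:** Two weighted sets with the same count on almost every flat have the same weights $\mathcal H^k$-almost everywhere. Two Borel sets of finite $\mathcal H^k$ measure meet almost every $(d-k)$-flat in the same number of points if and only if their symmetric difference is purely unrectifiable.

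*Proof:* Let $E$ be the difference of the weighted sets. By Theorem 4, it has count zero on almost every half-flat. Almost every flat contains only finitely many points of nonzero weight, and almost every direction in the flat gives these points distinct heights. As $q$ passes the height of such a point $z$, the count on the half-flat jumps by $-w(z)\neq0$, which is impossible. So almost every flat contains no such point, and $E$ has mass zero by Theorem 1c).

For Borel sets $E_1$ and $E_2$, apply this to the rectifiable part of the symmetric difference, with weight $\mathbf 1_{E_1}-\mathbf 1_{E_2}$, and use Theorem 1d). □

Thus $\eta(E_1-E_2)$ is a metric on rectifiable sets of finite measure, modulo null sets. Two examples show the limits of these theorems.

First, the exponent $1/2$ is optimal for all $k$ and $d$. In $R^{k+1}\subset R^d$, let $E_1$ be a $k$-dimensional ball of diameter 1. Let $E_2$ be the cone over its boundary with apex at a small height $h$ above its center. Almost every flat meets $R^{k+1}$ in a line, and a line that crosses $E_1$ also meets $E_2$. By Theorem 1c), $\eta(E_2-E_1)$ is therefore proportional to the difference of the areas, which has order $h^2$. On the other hand, almost every half-flat whose edge meets the solid cone hits exactly one of the two sets. Hence $\Delta$ has order at least $h$.

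Second, Theorem 5 fails for real weights. Given a triangle with vertices $z_A,z_B,z_C$, put the weight $\log(|z-z_B|/|z-z_C|)$ on the whole line through $z_B$ and $z_C$, and continue cyclically. By Menelaus's theorem, almost every line has weighted count zero. Along each of the three lines, the weight is $a/t+O(t^{-2})$ as the signed arc length $t$ tends to $\pm\infty$, for some constant $a$.

Now take five lines in general position and the six triangles that have a side on the first line. Their weights are linearly independent, since each triangle has a vertex belonging to none of the others. Some nonzero combination therefore cancels the $1/t$ terms on all five lines. This is a nonzero integrable weight whose counts vanish almost everywhere.

### D. Connections with Standard Metrics and with Learning

To pass to the Hausdorff metric $d_H$, we show that an isolated piece of one set must be visible on many half-flats.

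**Lemma 6:** In the setting of Theorem 4, suppose that $w\ge0$ on a closed ball of radius $2r$. Let $\alpha$ be the measure of the flats that contain a point of positive weight in the concentric closed ball of radius $r$. Then $\alpha^2\le C_dM\,\Phi(M,\eta)$. If $k=d-1$, then $\alpha\le C\,\Phi(M,\eta)$.

*Proof:* Let $B$ be the larger ball. Take such a flat, and a point $z$ of positive weight on it in the smaller ball. All points of negative weight are at distance at least $r$ from $z$. Fix a direction in the flat, and suppose that no point of negative weight on the flat has height within $l\le r$ of the height $q_z$ of $z$. For $|q-q_z|<l$, the count on the half-flat is then nonincreasing in $q$, and it drops at $q_z$. It is therefore nonzero on an interval of length $l$. The corresponding edges meet $B$.

If $k=d-1$, the flat is a line and we can take $l=r$. This gives $\Delta(E,B)\ge\alpha r$.

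In general, Theorem 1c) and Markov's inequality show that a subfamily of these flats, of measure at least $\alpha/2$, contain at most $2M/\alpha$ points of nonzero weight each. For a uniformly random direction in the flat, a given negative point has height within $l$ of $q_z$ with probability at most $C_dl/r$, where we take $C_d\ge1$. With $l=r\alpha/(4C_dM)$, at least half of the directions are suitable. Hence $\Delta(E,B)\ge\alpha l/4$. In both cases, Theorem 4 finishes the proof. □

**Theorem 6:** Let $c_1,c_2$ be curves in $R^d$ of length at most $L$. Put $\eta=\eta(c_1-c_2)$ and
$$\varrho=\min\big\{d_H(c_1,c_2),\ \max(\operatorname{diam}c_1,\operatorname{diam}c_2)\big\}.$$
If $d=2$, then
$$\varrho\le C\sqrt{L\eta}\,\log^2(4L/\eta).$$
For every $d$, we have $\varrho\le C_dL^{3/4}\eta^{1/4}\log(4L/\eta)$. In both bounds, $\eta$ may be replaced by any larger number not exceeding $2L$.

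*Proof:* Assume $\varrho>0$. We claim that one curve has diameter at least $\varrho/4$ and contains a point $x_0$ at distance at least $\varrho/4$ from the other. Suppose that the Hausdorff distance is attained at a point of $c_1$. If $\operatorname{diam}c_1\ge\varrho/4$, this point will do. Otherwise $\operatorname{diam}c_2\ge\varrho$, and the two ends of a diameter of $c_2$ cannot both be within $\varrho/4$ of $c_1$. This proves the claim.

Give the curve through $x_0$ the positive sign, and let $r=\varrho/10$. The other curve misses the ball of radius $2r$ about $x_0$. The positive curve contains an arc in the ball of radius $r$ that joins $x_0$ to its boundary. The hyperplanes separating the ends of this arc have measure $\gamma_{d,1}r$. Thus Lemma 6 applies with $\alpha\ge\gamma_{d,1}r$ and $M=2L$. □

The diameter must appear because, as observed in [5], two tiny curves are close in $d_P$ wherever they lie. The cone example with $k=1$ has $d_H=h$ and $\eta$ of order $h^2$, so the planar bound is optimal up to the logarithm.

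For disconnected sets, the Hausdorff metric is not appropriate, and it also ignores multiplicities. The next result controls the length measure itself.

**Theorem 7:** Let $E$ be a planar weighted set of mass at most $L$, and let $0<a<1/2$. Every 1-Lipschitz function $\varphi$ that vanishes outside the unit disk $B$ satisfies
$$\Big|\int\varphi\,d\mu\Big|\le C_{a,L}\,\eta(E)^a .$$

*Proof:* In this proof, constants may depend on $L$ and on an exponent $p\in(1,2)$. We may assume that $0<\eta=\eta(E)\le1/100$. Truncating and mollifying $\varphi$ changes the integral by $O(\eta)$, so we may also assume that $\varphi\in C_c^\infty(B)$, $|\nabla\varphi|\le1$, and $|\nabla^2\varphi|\le C/\eta$. Integration by parts along lines gives
$$-8\int\varphi\,d\mu=\int_0^{2\pi}\!\!\int G(x,\theta)\,e_\theta\cdot\nabla\varphi(x)\,dx\,d\theta .$$
By a partition of unity in $\theta$, the right side is a sum of eight integrals $\int G\chi$, one in each frame of Lemma 5. Here $\chi$ is smooth, is supported in $Q'\cap\{x\in B\}$, and satisfies $|\chi|\le C$ and $|\nabla\chi|\le C/\eta$.

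Lemma 4 with $s=\sqrt\eta$ gives $|\{|D|>\kappa\}\cap Q'|\le\beta/\kappa$, where $\beta=C\eta\log^2(1/\eta)$. Define good and bad points as before, and let
$$W(x)=\sum_{\text{frames}}\ \int_{\{m:\,(x,m)\text{ bad}\}}|\partial_mR(x,m)|\,dm .$$
By Hölder's inequality and Lemma 2b), $\int_BW\le C\beta^{1-1/p}$.

Between two good slopes $m$ and $m'$, the function $R(x,\cdot)$ crosses at least $|G(x,m)-G(x,m')|$ of the intervals $(j+\frac14,j+\frac34)$, where $j$ is an integer. Whenever its value lies in such an interval, the slope is bad. So $|G(x,m)-G(x,m')|$ is at most twice that frame's term in $W(x)$. If the bad slopes of $x$ have measure less than $1/20$ in every frame, we can pass through the overlaps and use (1), as in Lemma 5. This gives $|G(x,m)|\le CW(x)$ at all good slopes.

Fix a frame. Let $Z$ consist of its bad points, together with all $(x,m)$ for which $x\in B$ fails the condition just stated. Then $|Z|\le C\beta$, and
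$$\int G\chi=\int_{Z^c}G\chi+\int_ZR\chi-\int_{Z^c}D\chi+\int D\chi .$$
The first two terms are $O(\beta^{1-1/p})$, by the bound on $W$ and by Lemma 2b). The third is bounded by $C\int_0^{1/4}\min(8,\beta/\kappa)\,d\kappa\le C\beta^{1/2}$.

For the last term, note that $A_t$ is bounded on $L^4$ uniformly in $t$, being a product of two directional Hilbert transforms. The Gagliardo–Nirenberg inequality $\|f\|_\infty\le C\|f\|_4^{1/2}\|\nabla f\|_4^{1/2}$ on $R^2$ gives $\|A_t\chi\|_\infty\le C\eta^{-1/2}$. By Lemma 3, $|\int D\chi|\le C\eta^{1/2}$. Choosing $p$ with $1-1/p>a$ completes the proof. □

The cone example shows that no exponent above $1/2$ is possible here either.

We return to the learning problem of [5]. The target is a curve $c$ in the unit square, of length $\mathrm L(c)$. The learner sees $N$ independent lines $F_i$ drawn from $P$, with labels $Y_i=n(F_i,c)$.

Let $J=\lceil N^{1/4}\rceil$. Among the polygonal curves with at most $J$ edges and vertices on the grid of spacing $1/N$, let $h_N$ minimize $\sum_i|n(F_i,h)-Y_i|$. Let $e_J(c)$ be $\mathrm L(c)$ minus the greatest length of an inscribed polygonal curve with at most $J$ edges. By the definition of length, $e_J(c)\to0$.

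**Theorem 8:** There is an absolute constant $c_0>0$ for which the following hold.

a) Let $c$ have length at most $L$ and diameter greater than $\epsilon$. Every curve $h$ in the square with
$$d_P(c,h)\le\epsilon':=\frac{c_0\,\epsilon^2}{L\log^4(2L/\epsilon)}$$
satisfies $d_H(c,h)\le\epsilon$. Hence, on any class of such targets, an $(\epsilon',\delta)$ learner for $d_P$ is an $(\epsilon,\delta)$ learner for $d_H$.

b) For every curve $c$ of finite positive length, with probability at least $1-\delta$,
$$d_P(c,h_N)\le\tfrac12e_J(c)+CN^{-1/8}\sqrt{\log(2N/\delta)} .$$
Almost surely, $d_H(c,h_N)\to0$, and the length measure of $h_N$ converges weakly to that of $c$.

*Proof:* Theorem 1c) gives $\mathrm L(h)\le\mathrm L(c)+2d_P(c,h)$. In a), this is at most $2L$ if $c_0$ is small. Theorem 6 then gives $\varrho\le C\sqrt{c_0}\log^2(1/c_0)\,\epsilon\le\epsilon$. Since $\operatorname{diam}c>\epsilon$, this proves a).

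For b), we use Lemmas 1, 3, and 4 of [5]. They state that $d_P$ between two segments is at most half the sum of the distances between corresponding endpoints, that $d_P$ is subadditive under concatenation, and that $d_P$ between an arc and its chord is half the difference of their lengths. Rounding the vertices of a best inscribed polygon therefore gives a candidate within $e_J(c)/2+CJ/N$ of $c$.

There are at most $(N+1)^{2J+2}$ candidates. For each, the variables $|n(F_i,h)-Y_i|-Y_i$ lie in $[-J,J]$ almost surely and have mean $d_P(c,h)-\mathrm L(c)/2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their averages are within $CJ^{3/2}\sqrt{\log(2N/\delta)/N}$ of their means. Since $h_N$ minimizes this average, the stated bound follows.

Taking $\delta=N^{-2}$ shows that $d_P(c,h_N)\to0$ almost surely. The lengths of the $h_N$ are then bounded, so Theorem 6 and a rescaled Theorem 7 apply. □

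## V. Discussion

Crofton's formula recovers the measure of a rectifiable set from the mean of its intersection counts. We have shown that the counts themselves recover the set, in every dimension and with a sharp stability exponent. The Besicovitch–Federer theorem says that a purely unrectifiable set of finite measure is invisible to counting, and Theorem 5 shows that nothing else is lost. For a curve that meets itself, what is recovered is the image with its multiplicities, since counts do not depend on the order of traversal.

For the model of [5], these results give the criterion $d_P$ a geometric meaning that does not depend on turn. The bound on turn is needed there only to make the sample size uniform over the class. The rate in Theorem 8b) depends on the target through $e_J(c)$. We do not know whether one sample size suffices, in the Hausdorff metric, for all curves of bounded length and diameter bounded below.

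Several quantitative questions also remain. We do not know whether the logarithm in Theorem 4 can be removed, or whether the Hausdorff exponent for curves in space can be raised from $1/4$ to $1/2$. We have not studied the computational cost of the inversion procedure. Finally, the argument uses little beyond the decomposition in Lemma 3 and the integrality of the data. In view of [7], it may extend to counts along geodesics of a curved surface.
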